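\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}

\title{\LARGE \bf A Short Proof of Finite-time Consensus in\\ Heterogeneous Cyclic Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Mukherjee and Kumar that scalar integrators in cyclic pursuit, under a signum law with arbitrary positive gains, reach consensus in finite time. The proof takes one paragraph and recovers their bound on the consensus time, namely the initial spread of the states divided by the sum of the two smallest gains. It follows two agents backward in time over one short interval. No analysis of sliding modes, generalized gradient, or almost-everywhere differentiation is needed. The argument requires only that every two gains have a positive sum, so it also covers the admissible range of a single negative gain. Short derivations of the reachable consensus values for positive gains, and of the limit on a negative gain, are included.
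\end{abstract}

\section{Introduction}\label{intro}

Cyclic pursuit, in which every agent steers towards the next one around a directed cycle, is a basic model of consensus under one-way communication. With a linear law the convergence is asymptotic, and unequal gains can be used to move the consensus value \cite{AS}. Ref.~\cite{rao} obtained finite-time consensus over balanced graphs through sliding mode control. Mukherjee and Kumar \cite{MK} then studied the signum law over a cycle with unequal gains. Their main result, \cite[Theorem~1]{MK}, states that positive gains always lead to consensus in finite time.

The proof in \cite{MK} uses the spread, that is, the largest state minus the smallest. The difficulty lies in the ties between agents, where the control is discontinuous and the spread need not be differentiable. Three lemmas in \cite{MK} determine whether an agent that meets its leader merges with it or turns back. The meeting instants are then taken to be isolated, and Clarke's generalized gradient is invoked at those instants.

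Later works on signum protocols also differentiate the spread. Ref.~\cite{doost} gives a brief computation for general digraphs, with a weaker time bound, but it treats all neighbours of an extreme agent as having states different from that agent's. Ties are thus left out, and on general digraphs they can prevent consensus \cite[Example~1]{LWL}. Ref.~\cite{UP} handles ties for a related protocol through generalized gradients and set-valued Lie derivatives. The closest later work is that of Li, Wang and Li \cite{LWL}, who obtain a sharp bound on the spread for every digraph with non-negative weights. Their Theorem~2, specialized to a cycle, contains the theorem of \cite{MK} and the sharpness of its time bound. It rests on differential inclusions that the largest and smallest states satisfy almost everywhere.

The contribution of this paper is a proof in which the spread is never differentiated and the motion of a tied agent is never examined. The gap between any two agents is a lower bound on the spread. Hence, if the spread is attained by two agents that are closing on each other, it was larger a moment \emph{earlier}, whatever the other agents were doing. Applying this observation at one suitably chosen instant proves the theorem. The same lines prove the sufficiency part of \cite[Theorem~2]{MK}, on one negative gain, which has a separate proof in \cite{MK} and lies outside the setting of \cite{LWL}.

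The ingredients are familiar. Monitoring the extreme states is standard in consensus theory; see, for instance, \cite{LFM}. The choice of an extreme agent whose leader is not at the same extreme appears in \cite{MK}. Arguing at the earliest instant at which a level is attained is a classical device for differential inequalities \cite{walter}. What is offered here is the observation that, used backward in time, these are all that the theorem needs.

Section~\ref{prelims} describes the system and its solutions, and Section~\ref{problem} states the problems considered. Section~\ref{results} contains the proof and compares it with the earlier ones. Section~\ref{gains} deals with the choice of gains, Section~\ref{examples} gives two examples, and Section~\ref{conc} concludes.

\section{Mathematical Foundations}\label{prelims}

This section fixes the notation and the meaning given to the discontinuous dynamics.

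\subsection{Cyclic Pursuit with a Signum Law}

There are $n\geq2$ agents, indexed modulo $n$, with states $x_i\in\mathbb{R}$ and constant gains $w_i\in\mathbb{R}$. Agent $i$ pursues its leader, agent $i+1$, according to
\begin{equation}\label{CP}
\dot{x}_i=w_i\sign(x_{i+1}-x_i).
\end{equation}
Following \cite{MK}, write $X_M(t)=\max_i x_i(t)$ and $X_m(t)=\min_i x_i(t)$, and denote the spread by
\[
V(t)=X_M(t)-X_m(t).
\]
The agents are in \emph{consensus} at time $t$ if $V(t)=0$.

\subsection{Trajectories and Sliding Modes}

The various notions of solution for \eqref{CP} differ in what they prescribe when $x_i=x_{i+1}$. The following one prescribes nothing there.

\begin{definition}\label{traj}
A \emph{trajectory} is a continuous map $x:[0,\infty)\to\mathbb{R}^n$ such that, for every $i$ and every $t>0$ with $x_i(t)\neq x_{i+1}(t)$, the derivative $\dot{x}_i(t)$ exists and satisfies \eqref{CP}.
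\end{definition}

This definition is all that the main proof uses. It includes the piecewise linear motions, with mergers and reversals, described in \cite{MK}. It also includes the usual model of sliding motion, which is as follows.

\begin{definition}\label{sol}
A \emph{solution} is a locally absolutely continuous map $x:[0,\infty)\to\mathbb{R}^n$ with $\dot{x}_i\in w_i\Sign(x_{i+1}-x_i)$ almost everywhere, for every $i$. Here $\Sign(0)=[-1,1]$, and $\Sign(z)=\{\sign(z)\}$ for $z\neq0$.
\end{definition}

Carath\'eodory, Filippov and Krasovskii solutions of \eqref{CP} all satisfy Definition~\ref{sol}. Every solution is a trajectory: a strict inequality between $x_i$ and $x_{i+1}$ persists on a neighbourhood, where $x_i$ is then affine with the slope given by \eqref{CP}. Solutions also obey the speed limit
\begin{equation}\label{speed}
|x_i(t)-x_i(0)|\leq|w_i|\,t.
\end{equation}

\begin{remark}
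A differential inclusion on $\mathbb{R}^n$ whose right-hand side is bounded and upper semicontinuous, with non-empty compact convex values, has a solution on $[0,\infty)$ from every initial state \cite[\S7]{filippov}. The inclusion in Definition~\ref{sol} is of this kind. This fact serves only to show that the statements below are not vacuous. Uniqueness is never assumed.
\end{remark}

\section{Problem Formulation}\label{problem}

The first problem is that of the main theorem of \cite{MK}, together with the time bound obtained in its proof.

\begin{problem}\label{p1}
For arbitrary positive gains and an arbitrary initial state, show that every trajectory is in consensus for all $t\geq V(0)/c$, where
\begin{equation}\label{c}
c=\min_{i\neq j}\,(w_i+w_j)
\end{equation}
is the sum of the two smallest gains.
\end{problem}

The second collects the related questions about the gains that are answered in \cite{MK}.

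\begin{problem}\label{p2}
Find the consensus times and values that positive gains can produce, and determine how negative one gain may be when the others are positive.
\end{problem}

\section{Finite-time Consensus}\label{results}

This section solves Problem~\ref{p1} directly from Definition~\ref{traj}.

\begin{theorem}\label{main}
Suppose $c>0$, as is the case when all the gains are positive. Then every trajectory of \eqref{CP} satisfies
\begin{equation}\label{bound}
V(T)\leq\max\{0,\;V(0)-cT\}\quad\text{for all }T\geq0.
\end{equation}
In particular, the agents are in consensus for all $T\geq V(0)/c$.
\end{theorem}

\begin{IEEEproof}
Fix $T$ with $V(T)>0$. Let $t$ be the earliest point at which the continuous function $g(s)=V(s)+cs$ attains its maximum over $[0,T]$. Then $V(t)\geq V(T)+c(T-t)>0$, so the states at time $t$ are not all equal. Going around the cycle, one therefore finds agents $i\neq j$ with
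\[
x_i(t)=X_M(t)>x_{i+1}(t),\quad x_j(t)=X_m(t)<x_{j+1}(t).
\]
Suppose $t>0$. By continuity, $x_i>x_{i+1}$ and $x_j<x_{j+1}$ on some interval $[s,t]$ with $0<s<t$. On it $\dot{x}_i=-w_i$ and $\dot{x}_j=w_j$, so that
\begin{equation}\label{key}
V(s)\geq x_i(s)-x_j(s)=V(t)+(w_i+w_j)(t-s).
\end{equation}
Since $w_i+w_j\geq c$, this gives $g(s)\geq g(t)$, contrary to the choice of $t$. Hence $t=0$, and $V(T)+cT\leq V(0)$.
\end{IEEEproof}

When $c>0$, let $t_f$ denote the first instant of consensus, and $X_f$ the common state at that instant.

\begin{remark}\emph{(After consensus)}
Theorem~\ref{main}, applied to the trajectory $x(t_f+\cdot)$, shows that the agents never separate after $t_f$. In \cite{MK} the controls vanish once all the states agree, because $\sign(0)=0$. Under that convention, $x_i(t)=X_f$ for all $i$ and all $t\geq t_f$. Definition~\ref{sol} admits this motion, but it also allows the agents to drift together, which is the sliding consensus discussed in \cite{wei}. Theorem~\ref{main} holds under either reading.
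\end{remark}

\begin{remark}\emph{(Comparison with earlier proofs)}
Even when it is pared down to the cycle, the approach by differentiation, as in \cite{LWL}, has four steps:
\begin{enumerate}
\item show that $X_M$ and $X_m$ are absolutely continuous, and hence differentiable almost everywhere;
\item identify their derivatives, almost everywhere, with the velocities of the agents tied at the extremes;
\item find, at each extreme, an agent whose leader is elsewhere;
\item integrate the resulting inequality, which is valid only where $V>0$.
\end{enumerate}
The proof above keeps the third step. It replaces the other three by the existence of a maximum on a compact interval and the trivial inequality $V\geq x_i-x_j$. Relative to \cite{MK}, it also removes the cases $w_i<w_{i+1}$, $w_i=w_{i+1}$ and $w_i>w_{i+1}$, and any need for the meeting instants to be isolated. The saving arises because, in \eqref{key}, agents $i$ and $j$ need to be extreme only at the single instant $t$.
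\end{remark}

\section{Choice of Gains}\label{gains}

This section solves Problem~\ref{p2}. None of it is needed for Theorem~\ref{main}.

\subsection{Positive Gains}

In \cite{MK}, the location of $X_f$ is deduced from the proof of the main theorem. It follows from the present argument too, with one agent in place of two.

\begin{lemma}\label{inside}
Let $w=\min_i w_i>0$. Every trajectory with $V(0)>0$ satisfies
\[
X_m(0)+wt_f\leq X_f\leq X_M(0)-wt_f.
\]
In particular, $X_f\in(X_m(0),X_M(0))$.
\end{lemma}

\begin{IEEEproof}
By continuity, $t_f>0$. Fix $T\in[0,t_f)$, and let $t$ be the earliest maximizer of $X_M(s)+ws$ over $[0,T]$. Since $V(t)>0$, some $i$ has $x_i(t)=X_M(t)>x_{i+1}(t)$. If $t>0$, then
\[
X_M(s)\geq x_i(s)\geq X_M(t)+w(t-s)
\]
for $s$ slightly smaller than $t$, a contradiction. Hence $X_M(T)+wT\leq X_M(0)$, and letting $T\to t_f$ gives the upper bound. The lower bound is the upper bound for the trajectory $-x$.
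\end{IEEEproof}

\begin{lemma}\label{exact}
Let $V(0)>0$, $x_p(0)=X_M(0)$ and $x_q(0)=X_m(0)$. Suppose that $w_p,w_q>0$ and that all the other gains are at least $\max\{w_p,w_q\}$. Then every solution has
\begin{equation}\label{tfXf}
t_f=\frac{V(0)}{w_p+w_q},\qquad X_f=X_M(0)-w_pt_f.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Here $c=w_p+w_q$. By \eqref{speed},
\[
x_p(t)\geq X_M(0)-w_pt,\qquad x_q(t)\leq X_m(0)+w_qt.
\]
The two bounding lines meet at $t=V(0)/c$, and $x_p>x_q$ before then. At that instant $x_p=x_q$ by Theorem~\ref{main}, so both states lie at the intersection of the lines.
\end{IEEEproof}

\begin{remark}\emph{(Reachable set and sharpness)}
Given $t^*>0$ and $X^*\in(X_m(0),X_M(0))$, choose
\[
w_p=\frac{X_M(0)-X^*}{t^*},\qquad w_q=\frac{X^*-X_m(0)}{t^*},
\]
and give the other agents any gains that are at least $\max\{w_p,w_q\}$. Lemma~\ref{exact} yields $t_f=t^*$ and $X_f=X^*$ for every solution. By Lemma~\ref{inside}, positive gains reach no value outside this interval. The formulas for $w_p$ and $w_q$ are the first step of \cite[Algorithm~2]{MK}. The recursion that follows in that algorithm is therefore unnecessary for prescribing $t_f$ and $X_f$. It is also used in \cite{MK} to prevent sign reversals of $x_i-x_{i+1}$, a property that is not claimed here. Finally, placing the two agents of smallest gain at the initial extremes shows that the bound $V(0)/c$ is attained for every choice of positive gains.
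\end{remark}

\subsection{One Negative Gain}

The next result is \cite[Theorem~2]{MK}, with the quantifier over initial states made explicit.

\begin{theorem}\label{neg}
Suppose $w_k<0$ and $W=\min_{i\neq k}w_i>0$. All solutions, from all initial states, reach consensus in finite time if and only if $w_k>-W$. In that case $t_f\leq V(0)/(w_k+W)$. Otherwise, there is an initial state from which every solution has $V(t)\geq1$ for all $t$.
\end{theorem}

\begin{IEEEproof}
Since $c=w_k+W$, sufficiency and the time bound are contained in Theorem~\ref{main}.

Now let $|w_k|\geq W$. Rotate the labels so that $k=n$, and pick $j<n$ with $w_j=W$. Take $x_n(0)=1$, with all other initial states zero. It will be shown that $x_l(t)\leq Wt$ for all $t\geq0$ and $l=j,j-1,\ldots,1$. For $l=j$ this follows from \eqref{speed}. Suppose it holds for $l+1$ but fails for $l$. Then $x_l(s)-Ws$ has a positive maximum over some interval $[0,T]$, attained at some $t>0$. There $x_l(t)>Wt\geq x_{l+1}(t)$, so this function has derivative $-w_l-W<0$ at $t$. It was thus larger just before $t$, a contradiction.

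Hence $x_1(t)\leq Wt$ for all $t$. As long as $x_n$ has stayed above $x_1$,
\[
x_n(t)=1+|w_n|t\geq1+x_1(t).
\]
By continuity there can be no first instant with $x_n=x_1$. The inequality therefore holds for all $t$, and $V(t)\geq1$.
\end{IEEEproof}

\section{Examples}\label{examples}

The first example shows why the direction of time matters in \eqref{key}. The second applies Lemma~\ref{exact} to data from \cite{MK}.

\begin{ex}
Take three agents with gains $(1,2,1)$ and initial states $(1,1,0)$. One solution is $(1-t,\,1-2t,\,t)$ on $[0,1/3]$, followed by $(1-t,\,t,\,t)$ on $[1/3,1/2]$, and by rest at $1/2$. At time zero, the only pair of the kind selected in the proof of Theorem~\ref{main} is $i=2$, $j=3$. Its gap closes at rate $3$. The spread, however, decreases only at rate $2$, since the slower agent $1$ is left behind at the top. Thus the selected pair does not determine the future of the spread, for which the tied agents must be examined. Inequality \eqref{key} concerns the past, and needs no such examination.
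\end{ex}

\begin{ex}
In the two constant-speed simulations of \cite{MK}, the states are line-of-sight rates. The initial extremes are $x_1(0)=-2.6262\times10^{-2}$ and $x_2(0)=2.5058\times10^{-2}$~rad/s, with gains $w_1=1.315\times10^{-3}$ and $w_2=1.255\times10^{-3}$. In both simulations the other three gains exceed $w_1$. Hence \eqref{tfXf} gives $t_f\approx19.97$~s and $X_f\approx-3\times10^{-6}$~rad/s in both. This agrees with the reported consensus at zero after $20$~s, and explains why the change of gains between the two simulations affects neither number.
\end{ex}

\section{Conclusions}\label{conc}

Finite-time consensus in heterogeneous cyclic pursuit under the signum law was proved, with its sharp time bound for positive gains, by following two extreme agents backward from a single instant. The proof uses only continuity and the equation of motion away from ties, and it is valid whenever every two gains have a positive sum. It relies on each agent having just one leader, so that one strict inequality fixes that agent's velocity. On general digraphs an extreme agent may be tied with some neighbours and not with others, and the effect of those ties must be bounded, as is done in \cite{LWL}.

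\end{document}
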